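# TWO-STAGE PLANS VERSUS MULTISTAGE STRATEGIES UNDER SEPARABLE RECOURSE: THE EXACT WORST-CASE GAP, ERLANG'S LOSS FORMULA AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex multi-period robust problems with separable recourse: the recourse cost of a period depends only on the uncertain data of that period and on decisions fixed before these data are observed. The decisions may be linked across periods by arbitrary convex constraints. We determine how much of the price of robustness can be saved by replacing an optimal two-stage plan with an optimal multistage strategy. If at most Γ periods may deviate from their nominal data, the largest possible saving, over all horizons and dimensions, is exactly the Erlang loss probability for Γ servers and offered load Γ. It equals 1/2 for Γ = 1 and is asymptotic to √(2/(πΓ)). For every finite uncertainty set closed under resetting data to their nominal values, we give an exact formula for the worst-case ratio of the two prices of robustness, and we show that this ratio is within a factor 2 of a threshold probability of the set. For linear instances with finitely many outcomes per period and a cardinality budget, we deduce a polynomial-time approximation scheme for the multistage problem, whose exact solution is shown to be #P-hard.

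**Keywords.** Robust optimization, Multistage optimization, Budget of uncertainty, Adaptivity gap, Erlang loss formula.

**Mathematics Subject Classification.** 90C47, 90C39, 90C59.

## 1. INTRODUCTION

This paper deals with robust optimization problems over $T$ periods which have the following two features.

(i) In period $t$, a vector $x_t$ of primary decisions is fixed, and then the uncertain data $b_t$ are observed. The plan $x=(x_1,\dots,x_T)$ must lie in a nonempty compact convex set $X$, which may link the periods in any way.

(ii) The recourse is *separable*: the recourse cost of period $t$ depends only on $b_t$ and on $x_{\le t}=(x_1,\dots,x_t)$.

The total cost is therefore

$$F(x,b)=f(x)+\sum_{t=1}^T \ell_t(x_{\le t},b_t), \tag{1.1}$$

where $f$ and the functions $\ell_t(\cdot,a)$ are convex and continuous on $X$. For instance, $\ell_t$ may be the optimal value of a linear program, finite on $X$, with $b_t$ in its right-hand side. Unless stated otherwise, $b_t$ ranges over a finite set $D_t$ containing a *nominal value*, denoted $0$. The scenario $b$ belongs to an uncertainty set $\mathcal B\subseteq D_1\times\dots\times D_T$ containing the nominal scenario.

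A *strategy* assigns a plan $x(b)\in X$ to each $b\in\mathcal B$, with $x_t(b)$ depending only on $b_{<t}$. The nominal, multistage and two-stage optimal values are

$$Z_0=\min_{x\in X}F(x,0),\qquad Z_M=\min_{x(\cdot)}\max_{b\in\mathcal B}F(x(b),b),\qquad Z_2=\min_{x\in X}\max_{b\in\mathcal B}F(x,b).$$

Clearly $Z_0\le Z_M\le Z_2$. Borrowing the term of [7], we call $Z_M-Z_0$ and $Z_2-Z_0$ the multistage and two-stage *prices of robustness*.

Minoux [18] showed that two-stage problems of this kind are polynomially solvable when the scenarios are the paths of a layered graph (*state-space representable* uncertainty). In experiments on power production with ramping constraints, he found $Z_2$ within 0.3% of the multistage value on every instance. He suggested using two-stage plans in a rolling horizon when optimal strategies cannot be computed, and left the relation between the two models for further study.

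We determine this relation in the worst case. Our first result is that, if $\mathcal B$ consists of the scenarios with at most $\Gamma$ non-nominal entries, then

$$Z_2-Z_M\ \le\ \frac{\Gamma^\Gamma/\Gamma!}{\sum_{k=0}^{\Gamma}\Gamma^k/k!}\ (Z_2-Z_0). \tag{1.2}$$

The coefficient is Erlang's loss formula. It equals $1/2$, $2/5$ and $9/26$ for $\Gamma=1,2,3$, and is at most $\sqrt{2/(\pi\Gamma)}$. It does not depend on the horizon, the dimension, the set $X$ or any Lipschitz constant. For no $\Gamma$ can it be lowered.

Inequality (1.2) comes from a result on all *hereditary* sets, those which are closed under resetting entries to $0$. For such a set, the worst-case ratio of the two prices of robustness is exactly the infimum, over the marginal distributions of the set, of the value of a scalar backward recursion (Theorem 3.3). This ratio is within a factor 2 of the threshold at which independent deviations saturate the set. It tends to 1 exactly when the saturation probability tends to 0 at every intensity below 1 (Theorem 3.4).

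Section 2 reviews earlier work. Section 3 proves the results on hereditary sets. Section 4 proves (1.2) and treats weighted, multiple and continuous budgets. Section 5 gives the approximation scheme and the hardness result, and returns to energy management and to the rolling horizon. The properties of the Erlang function that we need are proved in the Appendix.

## 2. KNOWN RESULTS ON THE VALUE OF ADAPTIVITY

### 2.1. EQUALITIES, BOUNDS AND ALGORITHMS

Static solutions are optimal under constraint-wise uncertainty for linear problems [3], and for certain problems which are concave in the uncertain data [16]. Right-hand side uncertainty makes the cost convex in the data, and equality then fails. Affine strategies are optimal for a scalar state and interval uncertainty [5]. Bounds in terms of the geometry of the uncertainty set appear in [4, 6].

For covering problems under a budget $\Gamma$, affine policies give a nearly logarithmic factor with two stages [10]. Piecewise affine policies give a factor $O(\min\{\Gamma,T/\Gamma\})$ with many stages and $T$ uncertain parameters [21]. These works allow recourse which is not separable, so their results and ours do not contain each other. For the model (1.1), we know of no earlier bound which tends to 1 with $\Gamma$ uniformly in $T$.

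Optimal strategies under a budget can be computed by dynamic programming when the state space is small [15, 17]. Approximation schemes for budgeted multistage problems such as single-item inventory control are given in [12]. The scheme of Section 5 requires separable recourse, but places no restriction on the dimension of the state.

### 2.2. CONTENTION RESOLUTION AND MARTINGALES

Our lower bounds on $Z_M$ generate a random scenario sequentially, with marginals proportional to a prescribed vector. This is what an *online contention resolution scheme* does [1, 11, 14]. Aminian, Niazadeh and Nuti [2] have shown that one minus the coefficient in (1.2) is the optimal guarantee of *stationary* schemes for a cardinality constraint. They also obtain a loss of about $\sqrt{2\ln J/\Gamma}$ when each item uses $J$ resources of capacity $\Gamma$.

Guarantees on marginals are not enough here, because $X$ links the periods. We need the conditional acceptance probability to be a martingale, which is a different requirement. For example, $J$ disjoint budgets are no harder than one for contention resolution, whereas our ratio decays like $J^{-1/\Gamma}$ (Theorem 4.3). The use of martingales to dualize nonanticipativity goes back to [19]; see also [8].

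## 3. THE WORST-CASE RATIO FOR HEREDITARY UNCERTAINTY SETS

### 3.1. PROBLEM FORMULATION

For two sequences of the same length, write $h\preceq h'$ if $h$ is obtained from $h'$ by resetting some entries to $0$. The set $\mathcal B$ is *hereditary* if $b\preceq b'\in\mathcal B$ implies $b\in\mathcal B$. We assume this throughout the section.

Let $\rho(\mathcal B)$ be the largest $\rho\in[0,1]$ such that

$$Z_M-Z_0\ \ge\ \rho\,(Z_2-Z_0)$$

for every instance of (1.1) with uncertainty set $\mathcal B$. When $Z_0\ge0$, this implies $Z_M\ge\rho(\mathcal B)Z_2$.

Let $\mathcal P$ be the set of vectors $p=(p_t(a))_{t,\,a\ne0}$ of the form $p_t(a)=\Pr(b_t=a)$, for some probability distribution on $\mathcal B$. For $p\in\mathcal P$, put

$$\delta_t(x)=\sum_{a\neq0}p_t(a)\big(\ell_t(x_{\le t},a)-\ell_t(x_{\le t},0)\big),\qquad F_p(x)=F(x,0)+\sum_{t=1}^T\delta_t(x).$$

By separability, $F_p(x)$ is the expected cost of the plan $x$ under any distribution with marginals $p$. Let $\Phi(p)=\min_{x\in X}F_p(x)$. The minimax theorem gives

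$$Z_2=\max_{p\in\mathcal P}\Phi(p). \tag{3.1}$$

### 3.2. A BACKWARD RECURSION

Fix $p\in\mathcal P$ and let $A_t=\{a\ne0: p_t(a)>0\}$. A *history* is a prefix of a scenario in $\mathcal B$. If $h$ is a history of length $t-1<T$, then so is $h0$, with length $t$. We call $h$ *blocked* if $ha$ fails to be a history for some $a\in A_t$. By heredity, if $h\preceq h'$ and $h'$ is an unblocked history, then so is $h$.

Define $m=m_p$ on histories as follows. Set $m(h)=1$ if $h$ has length $T$, and $m(h)=0$ if $h$ is blocked. If $h$ is unblocked and has length $t-1<T$, set

$$m(h)=\frac{m(h0)}{1+\sum_{a\in A_t}p_t(a)\,\big(m(h0)-m(ha)\big)}. \tag{3.2}$$

In the sequel, sums over $a$ are over $A_t$, and $\emptyset$ is the empty history.

**Lemma 3.1.** *The function $m$ is well defined, takes values in $[0,1]$, and satisfies $m(h)\ge m(h')$ whenever $h\preceq h'$. Moreover $m(h)\le m(h0)$.*

*Proof.* We use backward induction on the length. By induction $m(ha)\le m(h0)$, so the denominator in (3.2) is at least 1 and $0\le m(h)\le m(h0)\le1$.

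On the domain $0\le v_a\le u\le1$, the function $u/(1+\sum_ap_t(a)(u-v_a))$ is nondecreasing in each $v_a$. It is also nondecreasing in $u$, since its derivative has the sign of $1-\sum_ap_t(a)v_a\ge0$. Now let $h\preceq h'$. If $h'$ is blocked there is nothing to prove. Otherwise (3.2) applies to both histories, and we pass from the arguments for $h'$ to those for $h$ by raising first $u$ and then the $v_a$. □

Equation (3.2) can be rewritten as

$$m(h)=\Big(1-m(h)\sum_ap_t(a)\Big)m(h0)+\sum_a m(h)p_t(a)\,m(ha). \tag{3.3}$$

Thus $m$ is preserved on average when each deviation $a$ is drawn with probability $m(h)p_t(a)$. The next lemma is our tool for bounding $m$ from below.

**Lemma 3.2.** *Let $u$ map histories to $[0,1]$ and vanish on blocked histories. Suppose that every unblocked history $h$ of length $t-1<T$ satisfies*

$$u(h)\le u(h0)-u(h)\sum_ap_t(a)\big(u(h0)-u(ha)\big). \tag{3.4}$$

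*Then $u\le m$.*

*Proof.* The claim is clear for blocked histories and for those of length $T$. The right-hand side of (3.4) is a convex combination of $u(h0)$ and the $u(ha)$. By backward induction, replacing these values by $m(h0)$ and $m(ha)$ does not decrease it. Solving the resulting inequality for $u(h)$ gives $u(h)\le m(h)$. □

### 3.3. THE EXACT FORMULA

**Theorem 3.3.** *Let $\mathcal B$ be finite and hereditary.*

(i) *For every instance and every $p\in\mathcal P$, we have $Z_M\ge Z_0+m_p(\emptyset)\,(\Phi(p)-Z_0)$.*

(ii) *For every nonzero $p\in\mathcal P$, there is a linear instance with $Z_0=0$, $Z_2=1$ and $Z_M=m_p(\emptyset)$.*

*Consequently,*

$$\rho(\mathcal B)=\inf_{p\in\mathcal P}m_p(\emptyset).$$

*Proof.* (i) We generate a random scenario $b$ together with numbers $M_0,\dots,M_T$, starting from $M_0=m(\emptyset)$.

- If $M_{t-1}=0$, take $b_t=0$ and $M_t=0$.
- Otherwise, take $b_t=a$ with probability $M_{t-1}p_t(a)$ for each $a\in A_t$, and $b_t=0$ with the remaining probability. Then set $M_t=m(b_{\le t})$.

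Deviations are drawn only at unblocked histories, so $b\in\mathcal B$ always. Each $M_t$ is a function of $b_{\le t}$ with values in $[0,1]$. By (3.3), $(M_t)$ is a martingale.

Consider any strategy and write $x=x(b)$. The vector $x_{\le t}$, and hence $\delta_t(x)$, is a function of $b_{<t}$. Conditioning on $b_{<t}$ twice gives

$$\mathbb E\big[\ell_t(x_{\le t},b_t)-\ell_t(x_{\le t},0)\big]=\mathbb E\big[M_{t-1}\delta_t(x)\big]=\mathbb E\big[M_T\,\delta_t(x)\big].$$

Summing over $t$, we obtain

$$\mathbb E\,F(x,b)=\mathbb E\big[(1-M_T)F(x,0)+M_TF_p(x)\big].$$

For every outcome, $x$ lies in $X$, so $F(x,0)\ge Z_0$ and $F_p(x)\ge\Phi(p)$. Since $\mathbb EM_T=m(\emptyset)$, the expected cost is at least $(1-m(\emptyset))Z_0+m(\emptyset)\Phi(p)$. The worst-case cost is at least the expected cost, which proves (i).

(ii) Take variables $x_{t,a}\ge0$ for $a\in A_t$, with the single linking constraint $\sum_{t,a}x_{t,a}\le1$. Let

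$$f(x)=1-\sum_{t,a}x_{t,a},\qquad \ell_t(x_{\le t},a)=\begin{cases}x_{t,a}/p_t(a)&\text{if }a\in A_t,\\ 0&\text{otherwise.}\end{cases} \tag{3.5}$$

Then $Z_0=0$. Since $F_p\equiv1$ and the plan $x=0$ always costs 1, we have $Z_2=1$. By (i), $Z_M\ge m(\emptyset)$.

For the converse, suppose that the history is $h$ and that an amount $y$ of the unit total is still unallocated. We show by backward induction that the future recourse costs, plus the amount left unallocated at the end, can be kept at most $m(h)y$. This is clear if $h$ has length $T$. If $h$ is blocked by $a\in A_t$, take $x_{t,a}=y$. This costs nothing, because $a$ cannot occur. Otherwise take

$$y'=\frac{y}{1+\sum_ap_t(a)(m(h0)-m(ha))},\qquad x_{t,a}=p_t(a)\big(m(h0)-m(ha)\big)\,y'.$$

These amounts are nonnegative and leave exactly $y'$ unallocated. If $b_t=a\in A_t$, the remaining cost is at most

$$(m(h0)-m(ha))y'+m(ha)y'=m(h0)y'.$$

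For any other $b_t$, it is at most $m(hb_t)y'\le m(h0)y'$. Since $m(h0)y'=m(h)y$, the induction is complete, and $Z_M\le m(\emptyset)$.

The formula for $\rho(\mathcal B)$ follows from (ii), and from (i) applied to a maximizer in (3.1). The vector $p=0$ plays no role, as $m_0(\emptyset)=1$. □

The instance (3.5) has right-hand side uncertainty, since its recourse cost equals $\sum_a[x_{t,a}-1+\mathbf 1_{\{b_t=a\}}]^+/p_t(a)$. When $D_t=\{0,1\}$, it describes one unit of maintenance work to be spread over the horizon, with a shortage penalty whenever work coincides with a demand peak.

Theorem 3.3 also provides a certificate for individual instances. Suppose that $\mathcal B$ is state-space representable by a graph with arc set $U$, in which every node lies on a complete path and the successors of each node carry distinct values. Then $m(h)$ depends only on the node reached by $h$. Given an optimal $p$ in (3.1), one backward pass with $O(|U|)$ arithmetic operations yields the lower bound $Z_0+m_p(\emptyset)(Z_2-Z_0)$ on $Z_M$.

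Neither structural assumption can be dropped. For the non-hereditary set $\{(0,0),(1,1),(-1,-1)\}$ and the cost $|x_2-b_2|$, we have $Z_0=Z_M=0<Z_2$. The same holds for the hereditary set $\{(0,0),(1,0)\}$ and the cost $|x_2-b_1|$, which violates feature (ii) of Section 1. In particular, models in which uncertain demand is carried over in an inventory are outside our scope.

### 3.4. A THRESHOLD CHARACTERIZATION

For $p\in\mathcal P$ and $0<c<1$, draw $\xi_1,\dots,\xi_T$ *independently*, with $\Pr(\xi_t=a)=c\,p_t(a)$ for $a\ne0$. Let $\beta_p(c)$ be the probability that some prefix of $\xi$ is a blocked history. Define the *saturation probability* and the *threshold* of $\mathcal B$ by

$$\beta(c)=\sup_{p\in\mathcal P}\beta_p(c),\qquad c^*=\sup\{c\in(0,1):\beta(c)\le1/2\}.$$

**Theorem 3.4.** *For every finite hereditary set $\mathcal B$ and every $c\in(0,1)$,*

$$c\,(1-\beta(c))\ \le\ \rho(\mathcal B)\ \le\ \frac{c}{c+(1-c)\beta(c)}. \tag{3.6}$$

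*In particular, $c^*/2\le\rho(\mathcal B)\le2c^*$. A sequence of such sets satisfies $\rho\to1$ if and only if $\beta(c)\to0$ for every $c<1$.*

*Proof.* Fix $p$. For the lower bound, continue a history $h$ by the independent draws. Let $\pi(h)$ be the probability that neither $h$ nor any of the resulting extensions is blocked. Using the same draws for both continuations shows that $\pi(ha)\le\pi(h0)$. At an unblocked history of length less than $T$, the function $u=c\pi$ satisfies

$$u(h)=u(h0)-c\sum_ap_t(a)\big(u(h0)-u(ha)\big).$$

Since $u(h)\le c$, inequality (3.4) holds. Hence $m_p(\emptyset)\ge c(1-\beta_p(c))$.

For the upper bound, let $v(h)=1/\max\{m(h),c\}$. We claim that at every unblocked history of length less than $T$,

$$v(h)\ \ge\ v(h0)+c\sum_ap_t(a)\big(v(ha)-v(h0)\big). \tag{3.7}$$

If $m(h)\le c$, then $v(h)=1/c$ is the largest possible value of $v$, and the claim is clear. Otherwise $m(h0)\ge m(h)>c$, so that

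$$v(ha)-v(h0)=\frac{m(h0)-\max\{m(ha),c\}}{m(h0)\max\{m(ha),c\}}\le\frac{m(h0)-m(ha)}{c\,m(h0)}.$$

By (3.2), the right-hand side of (3.7) is then at most $1/m(h)=v(h)$.

Thus $v(\xi_{\le t})$, stopped at the first blocked prefix, is a supermartingale. Its final value is $1/c$ if blocking occurs and 1 otherwise. Therefore

$$m_p(\emptyset)\le\frac1{v(\emptyset)}\le\frac{1}{1-\beta_p(c)+\beta_p(c)/c}.$$

Taking the infimum over $p$ in both bounds gives (3.6). The remaining assertions follow directly from (3.6). □

## 4. BUDGETS OF UNCERTAINTY AND ERLANG'S LOSS FORMULA

### 4.1. THE ERLANG FUNCTION

For real $r$ and $s>0$, define the Erlang loss function $L$ and its complement $\phi$ by

$$\frac1{L(r,s)}=\int_0^\infty e^{-z}\,(1+z/s)^r\,dz,\qquad \phi(r,s)=1-L(r,s).$$

For an integer $r\ge0$, this gives $L(r,s)=(s^r/r!)\big/\sum_{k\le r}s^k/k!$. We have $\phi(0,s)=0$, and $\phi$ is increasing in $r$. For $r\ge0$ it is nonincreasing in $s$, and we extend it by continuity to $s=0$, where $\phi(r,0)=1$ if $r>0$.

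**Lemma 4.1.** (i) *For $r,s>0$, we have $\partial_s\phi(r,s)=-\phi(r,s)\big(\phi(r,s)-\phi(r-1,s)\big)$.*

(ii) *Let $r,s\ge0$, and consider finitely many numbers $q_a\ge0$ and $w_a\in[0,1]$. Put $\Delta=\sum_aq_aw_a$. Then*

$$\phi(r,s+\Delta)\ \le\ \phi(r,s)-\phi(r,s+\Delta)\sum_aq_a\Big(\phi(r,s)-\phi\big((r-w_a)^+,s\big)\Big).$$

The proof is in the Appendix. We shall also use the following estimate, valid for integers $\Gamma\ge1$ and $0<c\le1$:

$$\frac{(ce^{1-c})^\Gamma}{e\sqrt\Gamma}\ \le\ L(\Gamma,c\Gamma)\ \le\ \sqrt{\frac2{\pi\Gamma}}\;(ce^{1-c})^\Gamma. \tag{4.1}$$

Indeed, $L(\Gamma,c\Gamma)=\Pr(Q=\Gamma)/\Pr(Q\le\Gamma)$ for a Poisson variable $Q$ of mean $c\Gamma$. The denominator lies in $[1/2,1]$ by [20], and Stirling's bounds apply to the numerator. Finally, Laplace's method applied to the integral gives $L(\Gamma,\Gamma)\sim L(\Gamma-1,\Gamma)\sim\sqrt{2/(\pi\Gamma)}$ as the real number $\Gamma$ tends to infinity.

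### 4.2. GUARANTEES UNDER WEIGHTED BUDGETS

A *budgeted set* is a set of the form

$$\mathcal B=\Big\{b\in D_1\times\dots\times D_T:\ \sum_{t=1}^Tw_{jt}(b_t)\le\Gamma_j\quad(j=1,\dots,J)\Big\},$$

where $w_{jt}(a)\in[0,1]$, $w_{jt}(0)=0$ and $\Gamma_j\ge1$. Such a set is hereditary. We call budget $j$ a *cardinality budget* if all its weights are 0 or 1 and $\Gamma_j$ is an integer. Put $R_j=\Gamma_j$ for a cardinality budget, and $R_j=\Gamma_j-1$ otherwise.

**Theorem 4.2.** *For every budgeted set and every $c\in(0,1]$,*

$$\rho(\mathcal B)\ \ge\ c\,\Big(1-\sum_{j=1}^JL(R_j,c\Gamma_j)\Big).$$

*In particular, a single cardinality budget gives $\rho\ge1-L(\Gamma,\Gamma)$, which is* (1.2)*. A single weighted budget gives $\rho\ge1-L(\Gamma-1,\Gamma)$.*

*Proof.* Fix $p\in\mathcal P$. For a history $h$ of length $t$, put

$$r_j(h)=\Big[R_j-\sum_{\tau\le t}w_{j\tau}(h_\tau)\Big]^+,\qquad s_{j,t}=\sum_{\tau>t}\sum_{a\ne0}p_\tau(a)w_{j\tau}(a).$$

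Since $p\in\mathcal P$, we have $s_{j,0}\le\Gamma_j$. Define

$$\phi_j(h)=\phi\big(r_j(h),\,c\,s_{j,t}\big),\qquad u(h)=c\,\Big[1-\sum_j\big(1-\phi_j(h)\big)\Big]^+.$$

We check the hypotheses of Lemma 3.2. If $r_j(h)>0$, then budget $j$ has at least one full unit left. Hence a blocked history has $r_j(h)=0$ for some $j$, and then $u(h)=0$.

Now let $h$ be unblocked, of length $t-1<T$. If $u(h)=0$, then (3.4) is trivial. Otherwise $u(h)\le c\,\phi_j(h)$ for every $j$. Apply Lemma 4.1(ii) with $q_a=c\,p_t(a)$ and $w_a=w_{jt}(a)$. Since $\phi_j(h0)\ge\phi_j(ha)$, we obtain

$$\begin{aligned}\phi_j(h)&\le\phi_j(h0)-c\,\phi_j(h)\sum_ap_t(a)\big(\phi_j(h0)-\phi_j(ha)\big)\\&\le\phi_j(h0)-u(h)\sum_ap_t(a)\big(\phi_j(h0)-\phi_j(ha)\big).\end{aligned}$$

In other words, $\phi_j(h)$ is at most the mean of $\phi_j$ over the successors of $h$, when $ha$ has probability $u(h)p_t(a)$ and $h0$ has the rest. This distribution is the same for all $j$. Summing over $j$, and using $z\le[z]^+$ at the successors, shows that $u(h)$ is at most the mean of $u$. This is (3.4).

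Hence $m_p(\emptyset)\ge u(\emptyset)\ge c\,(1-\sum_jL(R_j,c\Gamma_j))$, and Theorem 3.3 completes the proof. □

### 4.3. SHARPNESS

For integers $J,\Gamma\ge1$, let $\rho^*(J,\Gamma)$ be the infimum of $\rho(\mathcal B)$ over all horizons and all sets defined by $J$ cardinality budgets equal to $\Gamma$.

**Theorem 4.3.** (i) $\rho^*(1,\Gamma)=1-L(\Gamma,\Gamma)$. *This value is approached by the sets $\{b\in\{0,1\}^T:\sum_tb_t\le\Gamma\}$ as $T\to\infty$.*

(ii) *For all $J$ and $\Gamma$, we have $\ \frac1{4e}J^{-1/\Gamma}\le\rho^*(J,\Gamma)\le e\,J^{-1/\Gamma}$.*

(iii) *If $J\to\infty$ and $\ln J=o(\Gamma)$, then $\ 1-\rho^*(J,\Gamma)\sim\sqrt{2\ln J/\Gamma}$.*

*Proof.* Take $D_t=\{0,1\}$, and divide the horizon into $J$ consecutive windows of $n\ge\Gamma$ periods. Allow at most $\Gamma$ deviations in each window. The vector with constant entries $p=\Gamma/(n+1)$ belongs to $\mathcal P$.

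Within a window, $m$ depends only on the period and on the number $k$ of deviations still allowed. Denote its values in a given period by $y_0,\dots,y_\Gamma$. Let $z$ be the value of $m$ at the start of the next window, with $z=1$ for the last window. Histories with $k=0$ are blocked, so $y_0=0$. In the last period of the window, $y_k=z$ for $k\ge1$. By (3.2), each of the other $n-1$ backward steps replaces $y_k$ by

$$\frac{y_k}{1+p(y_k-y_{k-1})}=y_k-p\,y_k(y_k-y_{k-1})+O(p^2).$$

Up to a uniform $O(p^2)$ error per step, this is Euler's method for the system

$$y_k'=-y_k(y_k-y_{k-1}),\qquad y_k(0)=z\qquad(k=1,\dots,\Gamma).$$

By Lemma 4.1(i), the solution is $y_k(s)=z\,\phi(k,zs)$. As $n\to\infty$, we have $(n-1)p\to\Gamma$, so the value at the start of the window tends to $z\,\phi(\Gamma,z\Gamma)$, uniformly in $z\in[0,1]$. By Theorem 3.3,

$$\rho^*(J,\Gamma)\le z_J,\qquad\text{where } z_0=1,\quad z_{i+1}=z_i\big(1-L(\Gamma,z_i\Gamma)\big). \tag{4.2}$$

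(i) Combine (4.2) for $J=1$ with Theorem 4.2.

(ii) For $c=J^{-1/\Gamma}/(2e)$, estimate (4.1) gives $JL(\Gamma,c\Gamma)\le1/2$. Theorem 4.2 then yields the lower bound. For the upper bound, (4.1) gives $L(\Gamma,z\Gamma)\ge z^\Gamma/(e\sqrt\Gamma)$, so that

$$z_{i+1}^{-\Gamma}\ \ge\ z_i^{-\Gamma}\big(1+\Gamma L(\Gamma,z_i\Gamma)\big)\ \ge\ z_i^{-\Gamma}+1/e.$$

Hence $z_J\le(e/J)^{1/\Gamma}\le eJ^{-1/\Gamma}$.

(iii) Put $\varepsilon=\sqrt{2\ln J/\Gamma}$, which tends to 0. For $c=1-\varepsilon$ we have $ce^{1-c}\le e^{-\varepsilon^2/2}$, so $JL(\Gamma,c\Gamma)\le\Gamma^{-1/2}=o(\varepsilon)$. Theorem 4.2 gives $1-\rho^*\le(1+o(1))\varepsilon$.

Conversely, fix $\theta\in(0,1)$ and let $c=1-\theta\varepsilon$. By (4.1), eventually

$$JL(\Gamma,c\Gamma)\ \ge\ \frac{J^{1-\theta^2-o(1)}}{e\sqrt\Gamma}\ \ge\ 2\varepsilon.$$

If $z_J>c$, then all of $z_0,\dots,z_J$ exceed $c$. Then (4.2) gives $z_J\le e^{-JL(\Gamma,c\Gamma)}\le e^{-2\varepsilon}\le c$, a contradiction. Thus $1-\rho^*\ge\theta\varepsilon$ eventually. □

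### 4.4. CONTINUOUS UNCERTAINTY SETS

Theorem 4.2 remains valid for infinite sets $D_t$, provided that $F$ is bounded and extrema over $\mathcal B$ and over strategies are read as suprema and infima. Indeed, by compactness of $X$, the value $Z_2$ is the supremum of the two-stage values obtained by restricting each $D_t$ to a finite subset containing $0$. Such a restriction does not increase $Z_M$. For example, the set $\{b\in[-1,1]^T:\sum_tb_t^2\le\Gamma\}$ satisfies $\rho\ge1-L(\Gamma-1,\Gamma)$.

Consider next the Bertsimas–Sim polytope $\{b\in[-1,1]^T:\sum_t|b_t|\le\Gamma\}$, with $\Gamma$ an integer and $\ell_t$ convex in $b_t$. Restricting it to $\{-1,0,1\}^T$ keeps all its vertices and so leaves $Z_2$ unchanged. Hence (1.2) holds for this polytope.

The constant is again sharp. In the instance (3.5) used for Theorem 4.3(i), take $\ell_t=[x_t-(\Gamma+1)(1-b_t)]^+/p$. This cost is at most $x_t/p$, and it vanishes unless $b_t>\Gamma/(\Gamma+1)$. At most $\Gamma$ periods can satisfy that inequality. The strategy of Theorem 3.3(ii), with these periods counted as deviations, therefore has the same guarantee as before.

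## 5. APPLICATIONS

### 5.1. AN APPROXIMATION SCHEME FOR THE MULTISTAGE PROBLEM

In this subsection, a *linear instance* has explicitly listed sets $D_t$ and a rational polytope $X$. The functions $f$ and $\ell_t(\cdot,a)$ are the optimal values, finite on $X$, of given rational linear minimization problems whose right-hand sides are affine in $x$. The set $\mathcal B$ consists of all sequences with at most $\Gamma$ non-nominal entries. The horizon, the dimensions and $\Gamma$ are part of the input, whose size is denoted $N$.

**Theorem 5.1.** *Given a linear instance and $\varepsilon\in(0,1]$, one can compute in time $N^{O(1/\varepsilon^2)}$ a strategy whose worst-case cost $Z$ satisfies*

$$Z-Z_0\le(1+\varepsilon)(Z_M-Z_0).$$

*In particular, $Z\le(1+\varepsilon)Z_M$ whenever $Z_0\ge0$.*

*Proof.* If $\Gamma\ge(1+1/\varepsilon)^2$, then $L(\Gamma,\Gamma)\le\varepsilon/(1+\varepsilon)$ by (4.1). By Theorem 4.2, an optimal two-stage plan suffices. Dualizing the budget as in [7] gives

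$$Z_2=\min_{x\in X,\ \lambda\ge0}\ f(x)+\Gamma\lambda+\sum_t\max\Big\{\ell_t(x_{\le t},0),\ \max_{a\ne0}\ell_t(x_{\le t},a)-\lambda\Big\},$$

which is a linear program of polynomial size.

Otherwise $\mathcal B$ has at most $(1+\sum_t|D_t|)^\Gamma=N^{O(1/\varepsilon^2)}$ scenarios. We then solve the multistage problem exactly, as a linear program with one copy of $x_t$ for each history of length $t-1$. □

Exact solution is intractable. The reduction below uses hedging on a binary tree to embed the kind of knapsack expectation that makes stochastic programs hard [9].

**Proposition 5.2.** *Computing $Z_M$ for linear instances is #P-hard under Turing reductions, even when all $D_t=\{0,1\}$.*

*Proof.* Let $a_1,\dots,a_n$ be positive integers with sum $S$, let $A\ge0$ be an integer, and put $H(b)=[\sum_{t\le n}a_tb_t-A]^+$. Expectations are over independent uniform bits. Computing $\mathbb EH$ is #P-hard, because the difference of its values for $A$ and $A+1$ is the fraction of binary vectors violating the knapsack inequality $\sum_ta_tb_t\le A$.

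Put $\Gamma=n+1$, $T=2\Gamma$ and $\eta=2^{-n}/(20S^2)$. In the periods $t\le\Gamma$, take $x_t\in[-2\Gamma,2\Gamma]$ and $\ell_t=(b_t-\frac12)x_t$. The period $\Gamma+i$ has no decision and costs $i\,b_{\Gamma+i}$. Finally, let $f=\eta g$, where

$$g(x)=\Big[\sum_{t\le n}a_t\big(x_{t+1}-x_t+\tfrac12\big)-A\Big]^+.$$

If $k$ deviations occur in the first $\Gamma$ periods, the worst cost of the remaining periods is $V=\frac12\Gamma(\Gamma+1)-\frac12k(k+1)$. The number $\mathbb EV$ is easily computed.

For a function $K$ of $b_1,\dots,b_\Gamma$, define $x^K_t=\mathbb E[K\mid b_{<t},b_t=0]-\mathbb E[K\mid b_{<t},b_t=1]$. Then, identically,

$$\sum_{t\le\Gamma}(b_t-\tfrac12)x^K_t+K=\mathbb EK.$$

In particular, $x^V_t=1+b_1+\dots+b_{t-1}+(\Gamma-t)/2$, so that $g(x^V)=H\in[0,S]$. The strategy $x^V$ shows that $Z_M\le\mathbb EV+\eta S$. Since $|x_t^H|\le S$, the strategy $x^V+\eta x^H$ is feasible and shows that

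$$Z_M\le\mathbb EV+\eta\,\mathbb EH+2\eta^2S^2.$$

Now let $x$ be an optimal strategy, and put

$$W=\sum_{t\le\Gamma}(b_t-\tfrac12)x_t+V-\mathbb EV=\sum_{t\le\Gamma}(b_t-\tfrac12)(x_t-x^V_t).$$

We have $\mathbb EW=0$ and $W+\eta g(x)\le Z_M-\mathbb EV\le\eta S$. As $g\ge0$, it follows that $\mathbb E|W|\le2\eta S$. Moreover $\mathbb E[(2b_t-1)W\mid b_{<t}]=(x_t-x_t^V)/2$, so $\mathbb E|x_t-x_t^V|\le4\eta S$. Therefore

$$Z_M\ \ge\ \mathbb EV+\eta\,\mathbb Eg(x)\ \ge\ \mathbb EV+\eta\,\mathbb EH-8\eta^2S^2.$$

Thus $(Z_M-\mathbb EV)/\eta$ differs from $\mathbb EH$ by less than $2^{-n-1}$. Since $\mathbb EH$ is a multiple of $2^{-n}$, rounding recovers it. □

### 5.2. ENERGY MANAGEMENT AND THE ROLLING HORIZON

The production planning problem of [18, Sect. 4] is of the form (1.1), with $X$ given by capacity and ramping constraints. In the experiments reported there, the load takes seven levels, of weights $3,2,1,0,1,2,3$. The total weight is at most $W_{\max}$, and consecutive levels differ by at most three positions.

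The cost increases with the load. Discarding the three low levels therefore leaves $Z_2$ unchanged, and it cannot increase $Z_M$. It also makes the condition on consecutive levels redundant. What remains is a single weighted budget with $\Gamma=W_{\max}/3$, and Theorem 4.2 gives

$$Z_2-Z_M\le L(\Gamma-1,\Gamma)\,(Z_2-Z_0).$$

The same bound holds for any number of production units and any convex constraints linking them, which is the setting where dynamic programming becomes impractical. For the budgets used in [18], it is much larger than the gaps observed there, so it does not by itself explain their size.

No worst-case bound of smaller order is possible, even with one unit and inactive ramping constraints. Take loads $b_t\in\{0,1\}$ with a cardinality budget $\Gamma\le T$, productions $x_t\in[0,1]$, and the period cost $p\,x_t+[b_t-x_t]^+$ with $p=\Gamma/T$. Then $Z_0=0$ and $Z_2=\Gamma$. With $k$ deviations left, the optimal cost-to-go satisfies $V_0=0$ and, going back one period,

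$$V_k\ \leftarrow\ \min_{0\le x\le1}\big\{px+\max(V_k,\,1-x+V_{k-1})\big\}=p(1+V_{k-1})+(1-p)V_k.$$

Here we use $0\le V_k-V_{k-1}\le1$, which is preserved by the recursion. Hence $Z_M=\mathbb E\min\{\mathrm{Bin}(T,p),\Gamma\}$. As $T\to\infty$, the fraction saved tends to $\Gamma^\Gamma e^{-\Gamma}/\Gamma!$, which is at least $L(\Gamma,\Gamma)/2$.

Finally, consider the *rolling horizon* strategy proposed in [18]. In each period it solves the two-stage problem for the remaining periods, given the past decisions and data, and implements the first decision. Let $Z_R$ be its worst-case cost.

**Proposition 5.3.** *Under a single cardinality budget $\Gamma$,*

$$Z_M-Z_0\ \ge\ \big(1-L(\Gamma,\Gamma)\big)(Z_R-Z_0),$$

*and for no $\Gamma$ can the constant be improved.*

*Proof.* The plan computed in one period remains feasible in the next, where fewer scenarios are possible. The successive optimal total costs are therefore nonincreasing, and $Z_R\le Z_2$. Theorem 4.2 gives the inequality.

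For sharpness, take the instance (3.5) with $D_t=\{0,1\}$, $T\ge\Gamma$ and $p=\Gamma/(T+1)$. Suppose that no deviation has occurred, nothing has been allocated, and $n\le T$ periods remain. A plan allocating a total $y>0$ has worst-case cost at least

$$1-y+\min\{1,\Gamma/n\}\,y/p>1,$$

while allocating nothing costs 1. In the nominal scenario, the rolling horizon strategy therefore never allocates anything, and $Z_R=1$. On the other hand, $Z_0=0$, and $Z_M\to1-L(\Gamma,\Gamma)$ as $T\to\infty$ by the proof of Theorem 4.3. □

## CONCLUSIONS

For convex problems with separable recourse and a finite hereditary uncertainty set, the worst-case value of adaptivity has been expressed exactly through a scalar recursion, and within a factor 2 through a threshold probability. Under a cardinality budget it is given by Erlang's loss formula, for the two-stage plan and for its rolling horizon version alike. Two-stage plans are thus nearly optimal for large budgets, whatever the horizon and the dimension. For linear instances with finitely many outcomes per period, this yields an approximation scheme for a #P-hard multistage problem.

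Several questions remain. Our constant for a single weighted budget is sharp only asymptotically. We do not know whether the running time in Theorem 5.1 can be made polynomial in $1/\varepsilon$. It would also be useful to identify conditions on the costs which force gaps as small as those observed in [18].

## APPENDIX: PROOF OF LEMMA 4.1

Write $I=1/L$. The argument $s$ is omitted when no confusion can arise.

*Part (i).* Integration by parts gives $I(r)=1+(r/s)I(r-1)$. Differentiation under the integral gives

$$\partial_sI(r)=-\frac rs\big(I(r)-I(r-1)\big)=\Big(1-\frac rs\Big)I(r)-1.$$

For $r>0$, these two identities read $\phi(r)L(r-1)=(r/s)L(r)$ and $\partial_sL(r)=L(r)\,(r/s-\phi(r))$. Hence $\partial_sL(r)=\phi(r)\,(L(r-1)-L(r))$, which is (i).

*Concavity.* We show that $\phi(\cdot,s)$ is concave on the whole real line. For $r\ge0$ this is due to Jagers and van Doorn [13], but we also need negative $r$. The substitution $u=\ln(1+z/s)$ gives

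$$I(r)=s\int_0^\infty\exp\big((r+1)u-s(e^u-1)\big)\,du.$$

Let $Y$ be a random variable on $[0,\infty)$ with density proportional to this integrand. The density is log-concave, and hence so is the tail $G(u)=\Pr(Y>u)$. Since $G(0)=1$, we have $G(u+v)\le G(u)G(v)$. Integrating over $u,v\ge0$ gives $\mathbb EY^2\le2(\mathbb EY)^2$. In terms of derivatives in $r$, this says $I\,I''\le2(I')^2$, that is, $(1/I)''\ge0$.

*Part (ii).* The case $r=0$ is trivial, and the case $s=0$ follows by continuity. Assume $r,s>0$. By (i),

$$\partial_s\frac1{\phi(r,s)}=\kappa(s),\qquad\text{where }\ \kappa(s)=1-\frac{\phi(r-1,s)}{\phi(r,s)}.$$

After division by $\phi(r,s)\phi(r,s+\Delta)$, the inequality to be proved becomes

$$\sum_aq_a\Big(1-\frac{\phi((r-w_a)^+,s)}{\phi(r,s)}\Big)\ \le\ \int_s^{s+\Delta}\kappa(\sigma)\,d\sigma. \tag{A.1}$$

Suppose first that $r\ge1$. By concavity, $\phi(r-w)\ge(1-w)\phi(r)+w\,\phi(r-1)$ for $w\in[0,1]$. The left-hand side of (A.1) is therefore at most $\Delta\,\kappa(s)$, and it suffices to show that $\kappa$ is nondecreasing. For $r=1$, we have $\kappa\equiv1$. For $r>1$, part (i) and concavity give

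$$\partial_s\ln\frac{\phi(r-1)}{\phi(r)}=\phi(r)-2\phi(r-1)+\phi(r-2)\le0.$$

Suppose now that $0<r<1$. Concavity and $\phi(0)=0$ give $\phi((r-w)^+)\ge(1-w/r)\phi(r)$, so the left-hand side of (A.1) is at most $\Delta/r$. Concavity also gives, for every $\sigma>0$,

$$0=\phi(0,\sigma)\ \ge\ r\,\phi(r-1,\sigma)+(1-r)\,\phi(r,\sigma).$$

This means that $\kappa(\sigma)\ge1/r$, and (A.1) follows. □
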